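\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\sh}[1]{\|#1\|_{\sharp}}
\newcommand{\any}[1]{\|#1\|_{\bullet}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\calE{\mathcal E}
\def\calF{\mathcal F}
\def\eps{\varepsilon}
\def\hat{\widehat}
\def\tr{\operatorname{tr}}

\title{A Short Convergence Proof for Online Policy Learning\\ by Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much analysis is needed to show that online gradient descent learns a matrix completion bandit entry by entry? We give a short proof of the convergence theorem of Duan, Li and Xia. The error recursion is linearized at the true matrix and unrolled once. One concentration argument and one induction then give incoherence, the Frobenius bound and the sup-norm bound together. The proof needs less dependence on the rank and saves two logarithmic factors in the final squared errors. The printed theorem requires two corrections, to its horizon condition and to the length of its first phase. We show that it is false without them.
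\end{abstract}

\section{Introduction}

Many sequential decisions, such as pricing a parking block at a given hour, have to be made with no covariates describing the request. \citet{DLX} model these problems by the \emph{matrix completion bandit} (MCB). Each action has an unknown low-rank matrix of mean rewards, a request is an entry, and only the reward of the chosen action is revealed. Their algorithm pairs an $\eps$-greedy policy with propensity-weighted online gradient descent. Their main theorem, Theorem~1, bounds the error of every iterate in the Frobenius norm and the sup-norm. Their results on regret and inference are built on it.

The difficulty is that a stochastic gradient is small only while the iterate is incoherent, and nothing in the algorithm enforces incoherence. The original proof follows three kinds of squared quantities: the Frobenius error, the row norms of the iterate, and the row norms of the error. Each has its own drift calculation and two martingales to control. The sup-norm bound is then extracted with perturbation theorems for singular subspaces.

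We follow the error matrix itself and take norms only at the end. After linearization, the error is the sum of a decaying initial term, a quadratic remainder and a martingale. The remainder is controlled by a submultiplicative norm that also records incoherence. The martingale splits into rank-one increments of a single form.

\subsection{Main contributions}

\emph{A short proof of convergence.} Theorem~\ref{thm:conv} gives all four bounds of \citet[Theorem~1]{DLX}, for the same algorithm, initialization and signal-to-noise condition, with the rank free to grow. The proof consists of the identity \eqref{eq:unroll}, a deterministic lemma, a martingale lemma and an induction. Beyond textbook linear algebra, its only input is the matrix Bernstein inequality for martingales. No lemma of the original paper is used.

\emph{Sharper rates under corrected hypotheses.} The final squared errors carry $\log^2d_1$ in place of $\log^4d_1$. We assume $T^{1-\gamma}\gtrsim rd_1\log^2d_1$. This is weaker than the condition used in the original proof, but for $\gamma>0$ it does not follow from the printed one. Proposition~\ref{prop:counter} shows that the printed condition is insufficient. We also make explicit how long the first phase must be. The regret bound follows in a few lines. We do not revisit the central limit theorems for policy inference.

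\subsection{Related works}

\emph{Online matrix completion.} The balanced gradient step is due to \citet{JKN}, who treat noiseless data with separate supermartingales for the loss and the row norms. We keep their device of multiplying each increment by the indicator of a good past. \citet{ZCZ} give a similar analysis of a preconditioned step. \citet{LCCX} obtain entrywise bounds for online Riemannian gradient descent from martingale arguments and a series expansion of spectral projectors. For the bandit theorem itself, we know of no proof other than that of \citet{DLX}.

\emph{Mixed norms.} Row and column norms were tracked alongside the sup-norm by \citet{Chen}. Up to its weights, our norm $\sh{\cdot}$ is the \emph{sharp norm} that \citet{CLY} use for offline noiseless completion. They also show that the normal component of the error is quadratic in this norm. We give the rows and entries a small constant weight, so that a warm, incoherent initialization is already close in the sharp norm.

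\emph{Stochastic approximation.} Linearizing a recursion and unrolling it is classical \citep{PJ}. Related expansions are used for streaming principal component analysis by \citet{KPS} and \citet{XL}. Our resolvent calculation is standard perturbation theory \citep{Kato}, and the concentration inequality comes from \citet{Tropp11,Tropp12}. What is added here is a way of combining these tools that treats the noisy, adaptively sampled recursion in all the required norms at once.

\section{Matrix Completion Bandits}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\fro{\cdot}$ for the Frobenius norm, and $\mx{\cdot}$ for the largest absolute entry. A $d_1\times d_2$ matrix of rank $r$ is \emph{$\mu$-incoherent} if the orthogonal projections $\Pi,\Pi'$ onto its column and row spaces satisfy $\|\Pi e_j\|\le\mu\sqrt{r/d_1}$ and $\|\Pi'e_k\|\le\mu\sqrt{r/d_2}$ for all $j,k$.

Let $d_1\ge d_2>r$. The two arms have $\mu$-incoherent rank-$r$ reward matrices $M_0,M_1\in\mathbb R^{d_1\times d_2}$. Their nonzero singular values lie in $[\lambda_{\min},\lambda_{\max}]$, and $\kappa:=\lambda_{\max}/\lambda_{\min}$. As in \citet{DLX}, $\mu$ and $\kappa$ are regarded as constants.

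At time $t$, a request $X_t$ is drawn uniformly from $\{e_je_k^\top\}$, independently of the history $\calF_{t-1}$. The learner chooses $a_t\in\{0,1\}$ and receives $r_t=\inp{M_{a_t}}{X_t}+\xi_t$. Given $\calF_{t-1}$, $X_t$ and $a_t=i$, the noise is centered and sub-Gaussian at scale $\sigma_i$: its $m$th absolute moment is at most $(C\sigma_i\sqrt m)^m$ for all $m\ge1$, with $C$ a numerical constant. We abbreviate $\EE[\,\cdot\mid\calF_t]$ by $\EE_t$.

Given estimates $\hat M_{0,t-1},\hat M_{1,t-1}$ and an exploration probability $\eps_t\in(0,1]$, the $\eps$-greedy policy selects arm $i$ with probability $\pi_{i,t}$, where
\[
\pi_{1,t}=(1-\eps_t)\mathbf 1\big(\inp{\hat M_{1,t-1}-\hat M_{0,t-1}}{X_t}>0\big)+\eps_t/2,\qquad \pi_{0,t}=1-\pi_{1,t}.
\]
The convergence proof uses only that $\pi_{i,t}\ge\eps_t/2$.

\section{Policy Learning and Regret Bounds}

\subsection{Convergence of $\eps$-greedy online gradient descent}

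Algorithm~1 of \citet{DLX} updates arm $i$ as follows. From the thin singular value decomposition $\hat M_{i,t-1}=L\Lambda R^\top$, it forms $U=L\Lambda^{1/2}$ and $V=R\Lambda^{1/2}$, and sets
\begin{equation}\label{eq:alg}
\hat M_{i,t}=(U-g_tX_tV)(V-g_tX_t^\top U)^\top,\qquad
g_t=\frac{\eta_t\mathbf 1(a_t=i)}{\pi_{i,t}}\big(\inp{\hat M_{i,t-1}}{X_t}-r_t\big).
\end{equation}
Fix $\gamma\in[0,1)$, $\eps\in(0,1)$ and $c_1,c_2,C_0>0$. Put $n:=T^{1-\gamma}$ and $T_0:=C_0n$, taken to be an integer. The two-phase schedule is
\begin{equation}\label{eq:schedule}
(\eps_t,\eta_t)=\begin{cases}(\eps,\ \eta),&t\le T_0,\\ (c_2t^{-\gamma},\ c_2t^{-\gamma}\eta),&T_0<t\le T,\end{cases}
\qquad \eta:=\frac{c_1d_1d_2\log d_1}{n\lambda_{\max}}.
\end{equation}

\begin{Theorem}\label{thm:conv}
There are constants $c_0,C_1,\dots,C_5>0$, depending only on $\mu,\kappa,c_1,\eps$, with the following property. Let $T\le d_1^{100}$. Let the initializations be $\mu$-incoherent of rank $r$, with $\fro{\hat M_{0,0}-M_0}+\fro{\hat M_{1,0}-M_1}\le c_0\lambda_{\min}$. Assume
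\begin{equation}\label{eq:cond}
n\ge C_1rd_1\log^2d_1\qquad\text{and}\qquad \lambda_{\min}^2\ge C_2(\sigma_0^2+\sigma_1^2)\frac{rd_1^2d_2\log^2d_1}{n}.
\end{equation}
Put $\Psi_t:=\exp\{-c_1\min(t,T_0)\log d_1/(\kappa n)\}$. Then for each $t\le T$, with probability at least $1-2td_1^{-200}$, both arms satisfy the following bounds at time $t$ and at all earlier times:
\begin{align}
\fro{\hat M_{i,t}-M_i}^2&\le C_3\fro{\hat M_{i,0}-M_i}^2\,\Psi_t+C_4\sigma_i^2\frac{rd_1^2d_2\log^2d_1}{n}\min\Big\{1,\frac{t\log^2d_1}{n}\Big\},\label{eq:mainF}\\
\mx{\hat M_{i,t}-M_i}^2&\le C_3\frac{\lambda_{\min}^2r^2}{d_1d_2}\,\Psi_t+C_4\sigma_i^2\frac{rd_1\log^2d_1}{n}\min\Big\{1,\frac{t\log^2d_1}{n}\Big\}.\label{eq:mainmax}
\end{align}
Suppose also that $C_0$ is large enough that
\begin{equation}\label{eq:C0}
C_0\ge\frac{\kappa}{c_1}\Big(100+\frac{2\log(\lambda_{\min}/\sigma_i)}{\log d_1}\Big).
\end{equation}
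Then, with probability at least $1-2d_1^{-100}$, for all $T_0\le t\le T$,
\begin{equation}\label{eq:final}
\fro{\hat M_{i,t}-M_i}^2\le C_5\sigma_i^2\frac{rd_1^2d_2\log^2d_1}{n}
\qquad\text{and}\qquad
\mx{\hat M_{i,t}-M_i}^2\le C_5\sigma_i^2\frac{rd_1\log^2d_1}{n}.
\end{equation}
\end{Theorem}

For $t<T_0$ we have $\Psi_t\le\{1-c_1\log d_1/(4\kappa n)\}^t$. Taking the second term in each minimum therefore gives the two first-phase bounds of \citet[Theorem~1]{DLX}, with $r^2$ in place of $r^3$. (We read the index $T$ in their first sup-norm display as $t$, as in their appendix.) The bounds \eqref{eq:final} are their second-phase bounds, with $\log^2d_1$ in place of $\log^4d_1$. The hypotheses differ from the printed ones in two places.

\emph{The horizon.} The printed condition is
\begin{equation}\label{eq:printed}
T\ge C_1r^3d_1^{1/(1-\gamma)}\log^2d_1,
\end{equation}
in which the exponent $1/(1-\gamma)$ is applied to $d_1$ alone. For $\gamma=0$ it implies ours. The original proof goes through their Theorem~C.1, whose step-size hypothesis requires $n\gtrsim rd_1\log^3d_1$ under \eqref{eq:schedule}. That requirement implies ours for every $\gamma$. For $\gamma\ge0.99$, condition \eqref{eq:printed} is incompatible with $T\le d_1^{100}$. For all remaining $\gamma$ it is too weak.

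\begin{Proposition}\label{prop:counter}
Fix $\gamma\in(0,0.99)$ and any positive values of the constants. For all large $d_1$, there is an instance with $r=\kappa=1$, $\mu\le2$ and $\lambda_{\min}/\sigma_i\le d_1^2$ that satisfies the hypotheses for \eqref{eq:mainmax}, with \eqref{eq:printed} as the horizon condition, and in which, for some $t<T_0$,
\[
\PP\Big(\mx{\hat M_{1,t}-M_1}^2>C_3\frac{\lambda_{\min}^2r^3}{d_1d_2}+C_4t\sigma_1^2\frac{rd_1\log^4d_1}{n^2}\Big)\ge\frac1{d_1}.
\]
\end{Proposition}

\emph{The length of the first phase.} The printed theorem asks that $C_0$ be sufficiently large, and its proof uses this to absorb the initial error into the noise term. Condition \eqref{eq:C0} says how large. It is a constant whenever $\lambda_{\min}/\sigma_i$ is polynomial in $d_1$, and no other constant in Theorem~\ref{thm:conv} depends on $C_0$. Some such condition is needed. For $\sigma_i=0$, the second-phase bounds would assert exact recovery in finitely many steps, which does not occur (Appendix~\ref{app:counter}).

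\subsection{Regret bound}

The regret is $R_T:=\EE\sum_{t\le T}\big(\max_i\inp{M_i}{X_t}-\inp{M_{a_t}}{X_t}\big)$. The sup-norm bound yields a slightly stronger form of Theorem~2 of \citet{DLX}, by their argument.

\begin{Theorem}\label{thm:regret}
Assume the hypotheses for \eqref{eq:mainmax} and $C_0\ge200\kappa/c_1$. Let $\bar m:=\mx{M_0}+\mx{M_1}$ and $\bar\sigma:=\max_i\sigma_i$. Then
\[
R_T\le C_6\big(\bar m\sqrt r\,T^{1-\gamma}+\bar\sigma\,T^{(1+\gamma)/2}\sqrt{rd_1}\log d_1\big),
\]
where $C_6$ depends only on $\mu,\kappa,\gamma,\eps,c_1,c_2,C_0$.
\end{Theorem}

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:conv}}

We first treat arbitrary deterministic step sizes. Fix an arm $i$, drop its index where possible, and write $E_t:=\hat M_t-M$, $p:=d_1d_2$ and $\ell:=\log d_1$. Let $h_t:=\eta_t\lambda_{\min}/p$, and let $h>0$ be a number such that $h_t/\pi_{i,t}\le h$ almost surely for all $t$. Define
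\[
\rho:=\sqrt{hrd_1\ell},\qquad \nu:=\rho\sigma\sqrt p,\qquad \psi_t:=\prod_{s\le t}(1-h_s/2),\qquad \omega_t:=\min\{1,\sqrt{th\ell}\}.
\]

\begin{Theorem}\label{thm:general}
There are $c_0,c,A>0$, depending only on $\mu$ and $\kappa$, with the following property. Suppose that $\hat M_0$ is $\mu$-incoherent of rank $r$, $\fro{E_0}\le c_0\lambda_{\min}$, $\rho\le c$ and $\nu\le c\lambda_{\min}$. Then, with probability at least $1-td_1^{-200}$, for all $s\le t$,
\[
\fro{E_s}\le A\big(\psi_s\fro{E_0}+\nu\omega_s\big)\qquad\text{and}\qquad \mx{E_s}\le A\big(r\lambda_{\min}\psi_s+\nu\big)/\sqrt p.
\]
\end{Theorem}

\begin{proof}
Divide the matrices and rewards by $\lambda_{\min}$ and multiply the step sizes by $\lambda_{\min}$. This reduces the claim to $\lambda_{\min}=1$. We shall have $c\le1/(2\kappa)$, so that $h\le\rho^2/r\le1/(2\kappa)$.

\medskip\noindent\emph{Step 1: a submultiplicative norm.}
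Fix $\delta\in(0,1/\mu]$, to be chosen in terms of $\mu$ and $\kappa$. Constants hidden in $\lesssim$ depend only on $\mu,\kappa,\delta$, and never on $A$ or $c$. A \emph{test} in dimension $d\in\{d_1,d_2\}$ is either $I_d$ or one of the rows $\delta\sqrt{d/r}\,e_j^\top$. For a real or complex matrix $Y$ with dimensions in $\{d_1,d_2\}$, put
\[
\sh Y:=\max_{\text{tests }\Gamma,\Gamma'}\|\Gamma Y\Gamma'^\top\|.
\]
This is the maximum of the spectral norm and the rescaled row, column and sup-norms. In particular, $\mx Y\lesssim r\sh Y/\sqrt p$ if $Y$ is $d_1\times d_2$. Since the identity is a test,
\begin{equation}\label{eq:product}
\sh{YHZ}\le\sh Y\,\|H\|\,\sh Z.
\end{equation}

Let $\Pi,\Pi'$ project onto the column and row spaces of $M$, with complements $\Pi_\perp,\Pi'_\perp$. Put
\[
P:=(MM^\top)^{1/2},\qquad Q:=(M^\top M)^{1/2},\qquad Y^\perp:=\Pi_\perp Y\Pi'_\perp.
\]
Incoherence gives $\sh\Pi=\sh{\Pi'}=1$, so $M$, $P$ and $Q$ have sharp norm at most $\kappa$ by \eqref{eq:product}. Any function $G=f(P)$ equals $f(0)I+\Pi(G-f(0)I)\Pi$, with $|f(0)|\le\|G\|$. Hence
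\begin{equation}\label{eq:function}
\sh{GY}\le3\|G\|\,\sh Y.
\end{equation}
The same holds for multiplication on the right and for functions of $Q$.

\medskip\noindent\emph{Step 2: unrolling the recursion.}
Define $\hat P_t,\hat Q_t$ from $\hat M_t$ as $P,Q$ were defined from $M$. The factors in \eqref{eq:alg} satisfy $UU^\top=\hat P_{t-1}$ and $VV^\top=\hat Q_{t-1}$, so
\begin{equation}\label{eq:increment}
\Delta_t:=E_t-E_{t-1}=-g_t(\hat P_{t-1}X_t+X_t\hat Q_{t-1})+g_t^2\inp{\hat M_{t-1}}{X_t}X_t.
\end{equation}
With $\alpha_t:=h_t\mathbf 1(a_t=i)/\pi_{i,t}$, we have
\begin{equation}\label{eq:alpha}
g_t=p\alpha_t\big(\inp{E_{t-1}}{X_t}-\xi_t\big),\qquad 0\le\alpha_t\le h,\qquad \EE[\alpha_t\mid\calF_{t-1},X_t]=h_t.
\end{equation}
Thus $\EE_{t-1}[g_tX_t]=h_tE_{t-1}$. Define
\begin{align*}
\Phi_t(Y)&:=(I-h_tP)Y(I-h_tQ)-h_tY^\perp,\\
D_t&:=(P-\hat P_{t-1})E_{t-1}+E_{t-1}(Q-\hat Q_{t-1})+E_{t-1}^\perp-h_tPE_{t-1}Q,\\
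S_t&:=\EE_{t-1}\big[g_t^2\inp{\hat M_{t-1}}{X_t}X_t\big].
\end{align*}
Then $\EE_{t-1}E_t=\Phi_t(E_{t-1})+h_tD_t+S_t$. We have subtracted and added $h_tE_{t-1}^\perp$ so that $\Phi_t$ contracts in every direction. The cost is small, because the rank constraint makes $E_{t-1}^\perp$ quadratic in the error. Writing $\Phi_{s,t}:=\Phi_t\circ\dots\circ\Phi_{s+1}$, we obtain
\begin{equation}\label{eq:unroll}
E_t=\Phi_{0,t}(E_0)+\sum_{s=1}^t\Phi_{s,t}(h_sD_s+S_s)+W_t,\qquad W_t:=\sum_{s=1}^t\Phi_{s,t}(\Delta_s-\EE_{s-1}\Delta_s).
\end{equation}

The maps $\Phi_{s,t}$ are explicit. With products over $s<\tau\le t$, let $\phi_{s,t}:=\prod(1-h_\tau)$, $F:=\Pi\prod(I-h_\tau P)$ and $F':=\Pi'\prod(I-h_\tau Q)$. Then $\|F\|,\|F'\|\le\phi_{s,t}$ and
\begin{equation}\label{eq:four}
\Phi_{s,t}(Y)=FYF'+FY\Pi'_\perp+\Pi_\perp YF'+\phi_{s,t}\Pi_\perp Y\Pi'_\perp.
\end{equation}
Each of the four terms has the form $\phi_{s,t}GYG'$, where $G,G'$ are deterministic functions of $P,Q$ of norm at most one. By \eqref{eq:function},
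\begin{equation}\label{eq:contract}
\any{\Phi_{s,t}(Y)}\le36\,\phi_{s,t}\any Y,\qquad\bullet\in\{\sharp,\mathrm F\}.
\end{equation}
The next lemma, proved in Appendix~\ref{app:drift}, bounds the remainders.

\begin{Lemma}\label{lem:drift}
There is $K\ge\kappa$, depending only on $\kappa$, such that the following hold whenever $E:=E_{t-1}$ satisfies $\sh E\le1/2$.
\begin{enumerate}
\item[(a)] $\sh{\hat P_{t-1}-P}+\sh{\hat Q_{t-1}-Q}\le K\sh E$ and $\mx E\lesssim\sqrt{r/d_2}\,\|E\|$.
\item[(b)] $\any{D_t}\le K(\sh E+h)\any E$ for $\bullet\in\{\sharp,\mathrm F\}$.
\item[(c)] $\sh{S_t}\lesssim h_t(\rho\sh E+\nu/\sqrt r)^2$ and $\fro{S_t}\lesssim h_t(\rho\fro E+\nu)$.
\end{enumerate}
\end{Lemma}

\noindent\emph{Step 3: the induction hypothesis.}
Since $K$ does not depend on $\delta$, we may set
\[
b:=\frac1{600K},\qquad c_0:=\frac b{144},\qquad\delta:=\frac{c_0}{3\kappa\mu},\qquad c:=\frac b{2A^2},
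\]
where $A\ge\max\{144,\delta^{-2}\}$ will be chosen last. Define
\[
u_t^\sharp:=b\psi_t+\frac{A\nu}{\sqrt r},\qquad u_t^{\mathrm F}:=A\big(\psi_t\fro{E_0}+\nu\omega_t\big),\qquad u_t^{\max}:=\frac{A(r\psi_t+\nu)}{\sqrt p}.
\]
Let $\calE_t$ be the event that $\any{E_s}\le u_s^\bullet$ for all $s\le t$ and all three norms. Our choices give
\begin{equation}\label{eq:small}
u_t^\sharp+h\le2b,\qquad\rho\le1/A,\qquad A^2\nu\le1,\qquad Ah\le1/r.
\end{equation}
In particular, Lemma~\ref{lem:drift} applies on $\calE_{t-1}$.

If one of $\Gamma,\Gamma'$ is a row, incoherence gives $\|\Gamma E_0\Gamma'^\top\|\le\delta\mu(\|M\|+\|\hat M_0\|)\le c_0$. Also $\|E_0\|\le c_0$. Hence $\sh{E_0}\le c_0$, and $\calE_0$ holds.

Each sequence $u^\bullet$ satisfies $u_t\ge(1-h_t/2)u_{t-1}$. For any nonnegative sequence with this property,
\begin{equation}\label{eq:sums}
\phi_{s,t}u_{s-1}\le2u_t,\qquad\sum_{s\le t}h_s\phi_{s,t}u_{s-1}\le2u_t,\qquad\sum_{s\le t}h_s\phi_{s,t}=1-\phi_{0,t}\le\min\{1,th\}\lesssim\omega_t^2.
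\end{equation}
The middle inequality follows by induction from $2(1-h_t)u_{t-1}+h_tu_{t-1}\le2u_t$. The martingale is controlled by the following lemma, proved in Appendix~\ref{app:mart}.

\begin{Lemma}\label{lem:mart}
For each $t\ge1$, outside an event of probability at most $d_1^{-200}$, the event $\calE_{t-1}$ implies $\any{W_t}\lesssim u_t^\bullet/A$ for all $\bullet\in\{\sharp,\mathrm F,\max\}$.
\end{Lemma}

\noindent\emph{Step 4: closing the induction.}
Assume $\calE_{t-1}$ and the conclusion of Lemma~\ref{lem:mart}. For $\bullet\in\{\sharp,\mathrm F\}$, apply \eqref{eq:contract}, Lemma~\ref{lem:drift}, \eqref{eq:small} and \eqref{eq:sums} to \eqref{eq:unroll}. The initial term is at most $36\psi_t\any{E_0}\le u_t^\bullet/4$. The terms $D_s$ contribute at most $36\cdot2bK\cdot2u_t^\bullet\le u_t^\bullet/4$. The terms $S_s$ and $W_t$ contribute $\lesssim u_t^\bullet/A$. So $\any{E_t}\le u_t^\bullet$ if $A$ is large enough.

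For the sup-norm, we pass through the sharp norm only for $E_t-W_t$. By \eqref{eq:small},
\[
(u_s^\sharp+h)u_s^\sharp\lesssim\psi_s+A^2\nu^2/r+Ah\nu\lesssim\psi_s+\nu/r.
\]
Lemma~\ref{lem:drift} therefore gives $\sh{h_sD_s+S_s}\lesssim h_s(\psi_{s-1}+\nu/r)$. By \eqref{eq:contract} and \eqref{eq:sums}, $\sh{E_t-W_t}\lesssim\psi_t+\nu/r$. Consequently,
\[
\mx{E_t}\lesssim\frac r{\sqrt p}\Big(\psi_t+\frac\nu r\Big)+\mx{W_t}\lesssim\frac{u_t^{\max}}A.
\]
Thus $\calE_t$ holds once $A$ is a large enough function of $\mu$ and $\kappa$. We have shown $\PP(\calE_{t-1}\setminus\calE_t)\le d_1^{-200}$, and summing over time finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Under \eqref{eq:schedule}, $h_t=c_1\ell/(\kappa n)$ for $t\le T_0$, and $h=2c_1\ell/(\eps\kappa n)$ is admissible in both phases. Hence $\psi_t^2\le\Psi_t$ and, up to factors depending on $c_1,\eps,\kappa$,
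\[
\rho^2\asymp\frac{rd_1\ell^2}n,\qquad\nu^2\asymp\sigma_i^2\frac{rd_1^2d_2\ell^2}n,\qquad\omega_t^2\asymp\min\Big\{1,\frac{t\ell^2}n\Big\}.
\]
So \eqref{eq:cond} gives $\rho\le c$ and $\nu\le c\lambda_{\min}$. Theorem~\ref{thm:general}, applied to both arms, yields \eqref{eq:mainF} for all $t$ and \eqref{eq:mainmax} for $t\ell^2\ge n$. If $t\ell^2<n$, then $\Psi_t$ is bounded below by a constant. Since $\nu\le\lambda_{\min}$, the first term of \eqref{eq:mainmax} then absorbs $\nu^2/p$.

Finally, \eqref{eq:C0} gives $\lambda_{\min}^2\Psi_{T_0}\le\sigma_i^2d_1^{-100}\le\sigma_i^2/n$. This proves \eqref{eq:final}, with failure probability at most $2Td_1^{-200}\le2d_1^{-100}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Any action loses at most $\bar m$, and the greedy action loses at most $\sum_i\mx{\hat M_{i,t-1}-M_i}$. By \eqref{eq:mainmax},
\[
R_T\le\bar m\sum_{t\le T}\big(\eps_t+2td_1^{-200}\big)+C\frac{r\lambda_{\min}}{\sqrt p}\sum_{t=0}^{T-1}\Psi_t^{1/2}+CT\bar\sigma\ell\sqrt{rd_1/n}.
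\]
The first sum is $O(n)$. The second is at most $T_0+Td_1^{-100}=O(n)$. It remains to use $r\lambda_{\min}^2\le\fro{M_0}^2\le p\bar m^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Let $d_1=d\to\infty$ and fix $d_2\ge\max\{2,4/c_0^2\}$. Implied constants may depend on all fixed parameters. Let $M_0=M_1$ be the all-ones matrix, and let the noise be $\pm1/d$ with equal probabilities. Put $\vartheta:=\ell^{-\gamma/4}$. Start both arms at $xy^\top$, where $x=(1,\dots,1)^\top$ and $y=(\vartheta,1,\dots,1)^\top$. Take
\[
T=\big\lceil(d\ell^{2-\gamma})^{1/(1-\gamma)}\big\rceil,\qquad t=\lfloor d/\ell\rfloor<T_0.
\]
Then $\lambda_{\min}=\sqrt{dd_2}$ and each initial error is at most $\sqrt d$. Since $(2-\gamma)/(1-\gamma)>2$, all the stated hypotheses hold for large $d$. Also $\eta\sqrt d\asymp\ell^{\gamma-1}$, and the threshold in the proposition is $C_3+o(1)$.

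When arm 1 receives the request $(j,k)$ at time $s$, update \eqref{eq:alg} amounts to
\[
x_j\leftarrow x_j-g_sy_k\frac{\|x\|}{\|y\|},\qquad y_k\leftarrow y_k-g_sx_j\frac{\|y\|}{\|x\|},\qquad g_s=\frac{\eta(x_jy_k-r_s)}{\pi_{1,s}}.
\]
We claim that up to time $t$, every $x_j$ stays in $[0,4/\vartheta]$ and every $y_k$ stays within $\vartheta/2$ of its initial value. While this holds, $\|y\|\asymp1$, and $\|x\|\asymp\sqrt d$ because at most $t$ coordinates have changed. The update therefore replaces $x_j$ by a convex combination of $x_j$ and $r_s/y_k\in[0,4/\vartheta]$, with weight $\asymp\ell^{\gamma-1}y_k^2=o(1)$ on the latter. It changes $y_k$ by $O(\vartheta^{-2}/d)$, and these changes total $O(\vartheta^{-2}/\ell)=o(\vartheta)$. The claim follows by induction.

Let $N:=\lceil\ell^{1-\gamma/3}\rceil$. Consider the event that exactly $N$ of the first $t$ requests lie in row 1, and that all of these equal $(1,1)$ and go to arm 1. Its probability is at least
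\[
\binom tN\Big(\frac\eps{2dd_2}\Big)^N\Big(1-\frac1d\Big)^t\ge\exp\{-O(N\log\ell)\}=d^{-o(1)}.
\]
On this event, $x_1$ is moved $N$ times towards targets of size at least $1/(2\vartheta)$. The weights sum to at least a constant times $N\ell^{\gamma-1}\vartheta^2\ge\ell^{\gamma/6}\to\infty$. Hence $x_1\ge1/(4\vartheta)$ at time $t$. The $(1,2)$ entry of $\hat M_{1,t}$ is then at least $1/(8\vartheta)\to\infty$, while the true entry is $1$.
\end{proof}

We also verify that \eqref{eq:C0} cannot simply be dropped. If $\sigma=0$, then \eqref{eq:increment} and Lemma~\ref{lem:drift}(a) give $\fro{\Delta_t}\lesssim\rho^2\fro{E_{t-1}}$ on $\calE_{t-1}$. For small $\rho$, a nonzero error therefore stays nonzero throughout $\calE_T$.

\section{Proofs of Technical Lemmas}

We keep the normalization $\lambda_{\min}=1$. For an error matrix $E$, put $z_{jk}:=|E_{jk}|+\sigma$ and $v:=\sh E+\sigma\sqrt{p/r}$. The definition of the sharp norm gives
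\begin{equation}\label{eq:z}
z_{jk}\lesssim\frac{rv}{\sqrt p},\qquad\sum_kz_{jk}^2\lesssim\frac{rv^2}{d_1},\qquad\sum_jz_{jk}^2\lesssim\frac{rv^2}{d_2}.
\end{equation}
If $\sh E\le1/2$, then $\hat M=M+E$ satisfies $\sh{\hat M}\le\kappa+1$ and $\mx{\hat M}\lesssim r/\sqrt p$. Moreover, $\rho v=\rho\sh E+\nu/\sqrt r\le1$.

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
Drop the index $t-1$. The matrix $\hat M$ has rank at most $r$, and $\|E\|\le1/2$. So its rank is $r$, its nonzero singular values lie in $[1/2,\kappa+1/2]$, and its pseudoinverse satisfies $\|\hat M^+\|\le2$.

(a) The matrix $\Xi:=\hat P^2-P^2=EM^\top+ME^\top+EE^\top$ satisfies $\sh\Xi\le3\kappa\sh E$. The circle with diameter $[1/8,3\kappa^2]$ encloses the nonzero eigenvalues of $P^2$ and $\hat P^2$, and has distance at least $1/8$ from both spectra. Integrate over it, with $G:=(\zeta-P^2)^{-1}$. Cauchy's formula and the resolvent identity give
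\[
\hat P-P=\frac1{2\pi\mathrm i}\oint\sqrt\zeta\;G\big\{\Xi+\Xi(\zeta-\hat P^2)^{-1}\Xi\big\}G\,d\zeta.
\]
By \eqref{eq:product} and \eqref{eq:function}, the integrand has sharp norm at most $24^2|\zeta|^{1/2}(\sh\Xi+8\sh\Xi^2)$. This proves the bound for $\hat P$, with a constant depending only on $\kappa$. Transposition gives the bound for $\hat Q$.

Next, $\hat M=\hat M\hat M^+\hat M$ and $\Pi_\perp\hat M=\Pi_\perp E$ imply
\begin{equation}\label{eq:pinv}
\Pi_\perp E=\Pi_\perp E\hat M^+\hat M.
\end{equation}
Splitting $E=\Pi E+\Pi_\perp E$ gives $|E_{jk}|\le(\|\Pi e_j\|+2\|\hat Me_k\|)\|E\|\lesssim\sqrt{r/d_2}\,\|E\|$.

(b) Multiplying \eqref{eq:pinv} on the right by $\Pi'_\perp$ gives $E^\perp=(E\hat M^+E)^\perp$. Hence $\any{E^\perp}\le18\sh E\any E$. The other terms of $D_t$ are bounded by (a) and submultiplicativity, after enlarging $K$.

(c) By \eqref{eq:alpha}, $|(S_t)_{jk}|\lesssim phh_tz_{jk}^2|\hat M_{jk}|\lesssim h_thr\sqrt p\,z_{jk}^2$. By \eqref{eq:z}, any matrix $Y$ with $|Y_{jk}|\le z_{jk}^2$ satisfies
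\[
\sh Y\lesssim\frac{rv^2}{\sqrt p},\qquad\fro Y\lesssim\frac{rv}{\sqrt p}\big(\fro E+\sigma\sqrt p\big).
\]
For the spectral norm, use that $\|Y\|^2$ is at most the largest absolute row sum times the largest absolute column sum. For the other norms, bound one factor $z_{jk}$ by its maximum. The claim follows from $hr^2\lesssim\rho^2$ and $\rho v\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

We use the following moment form of the matrix Bernstein inequality. Its standard derivation is recalled in Appendix~\ref{app:bern}.

\begin{Lemma}\label{lem:bern}
Let $Y_s=\theta_sH_s$, $s\le t$, be adapted $m_1\times m_2$ matrices, where $H_s$ is determined by $(\calF_{s-1},X_s)$ and $\theta_s$ is a scalar. Suppose that, for deterministic $\beta,\chi_s,\Sigma$ and all integers $m\ge2$, almost surely
\begin{gather*}
\|H_s\|\le\beta,\qquad\EE\big[|\theta_s|^m\mid\calF_{s-1},X_s\big]\le m!\,\chi_s,\\
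\sum_s\chi_s\max\big\{\|\EE_{s-1}H_sH_s^\top\|,\|\EE_{s-1}H_s^\top H_s\|\big\}\le\Sigma.
\end{gather*}
Then, for $x>0$, $\|\sum_s(Y_s-\EE_{s-1}Y_s)\|\le3\sqrt{\Sigma x}+2\beta x$ with probability at least $1-(m_1+m_2)e^{-x}$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Multiply the $s$th summand of $W_t$ by $\mathbf 1(\calE_{s-1})$. This preserves the martingale differences and changes nothing on $\calE_{t-1}$. We may therefore assume $\calE_{s-1}$ when estimating that summand. Form $z_{jk}$ and $v$ from $E_{s-1}$, and put $q:=r/d_2$, so that $phq\ell=\rho^2$.

\medskip\noindent\emph{Step 1: a common form for the increments.}
When $X_s=e_je_k^\top$, set
\[
\theta_s:=\frac{g_s}{phz_{jk}},\qquad\theta_s':=\theta_s^2\cdot phz_{jk}(\hat M_{s-1})_{jk}\frac{d_1}r,
\]
with $0/0=0$. Then \eqref{eq:increment} reads
\[
\Delta_s=phz_{jk}\big\{-\theta_s\hat P_{s-1}X_s-\theta_sX_s\hat Q_{s-1}+\theta_s'(r/d_1)X_s\big\}.
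\]
By \eqref{eq:z}, $|\theta'_s|\lesssim hrd_1v\,\theta_s^2\lesssim\theta_s^2$. By \eqref{eq:alpha}, $\theta_s$ is $\alpha_s/h\in[0,1]$ times a variable that, given the action, is sub-Gaussian at constant scale. So, after division by a constant, both $\theta_s$ and $\theta'_s$ satisfy the moment condition of Lemma~\ref{lem:bern} with $\chi_s=h_s/h$.

By \eqref{eq:four}, $W_t$ splits into twelve sums. In eight of them, the summand before centering is $-\theta_s$ or $\theta'_s$ times
\[
ph\,\phi_{s,t}\cdot z_{jk}Be_je_k^\top G',\qquad\text{where }\|G'\|\le1,\quad\sh B\lesssim1.
\]
Here $B$ is $G\hat P_{s-1}$ or $(r/d_1)G$. Its bound follows from \eqref{eq:function}, Lemma~\ref{lem:drift}(a) and $\sh{(r/d_1)I_{d_1}}\le1$. The other four sums have the same form after transposition. The estimates below cover them too, since both $r/d_1$ and $r/d_2$ are at most $q$.

\medskip\noindent\emph{Step 2: size and variance.}
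Each of our three norms of a matrix $Y$ is the largest spectral norm among at most $4d_1^2$ linear images of $Y$. These are its entries, its vectorization, or the matrices $\Gamma Y\Gamma'^\top$. Fix one such map, and let $N_{jk}$ be the image of $z_{jk}Be_je_k^\top G'$. We show that
\begin{equation}\label{eq:N}
\max_{j,k}\|N_{jk}\|\lesssim q\beta_s,\qquad\Big\|\sum_{j,k}N_{jk}N_{jk}^\top\Big\|+\Big\|\sum_{j,k}N_{jk}^\top N_{jk}\Big\|\lesssim q\varsigma_s^2,
\end{equation}
for the deterministic numbers $\beta_s,\varsigma_s$ given below. The second expression is always at most $2\sum_{j,k}\|N_{jk}\|^2$.

\emph{Sup-norm.} For the entry $(j_0,k_0)$, we have $N_{jk}=z_{jk}B_{j_0j}G'_{kk_0}$. Here $|B_{j_0j}|\lesssim q$, $\sum_jB_{j_0j}^2\lesssim q$ and $\sum_k(G'_{kk_0})^2\le1$. So we may take $\beta_s=\varsigma_s=u_{s-1}^{\max}+\sigma$.

\emph{Frobenius norm.} Here $\|N_{jk}\|\lesssim\sqrt q\,z_{jk}$, and $z_{jk}\lesssim\sqrt q\,\fro{E_{s-1}}+\sigma$ by Lemma~\ref{lem:drift}(a). So we may take $\beta_s=u_{s-1}^{\mathrm F}+\sigma/\sqrt q$ and $\varsigma_s=u_{s-1}^{\mathrm F}+\sigma\sqrt p$.

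\emph{Sharp norm.} Here $N_{jk}=z_{jk}(\Gamma Be_j)(\Gamma'G'e_k)^\top$, with
\[
\|\Gamma B\|\lesssim1,\qquad\|\Gamma Be_j\|\lesssim\sqrt{r/d_1},\qquad\|\Gamma'G'\|\le\sqrt{d_2/r}.
\]
By \eqref{eq:z}, $\|N_{jk}\|\lesssim rv/d_1\le qv$. If $\Gamma'$ is a row, summing first over $j$ gives
\[
\sum_{j,k}\|N_{jk}\|^2\lesssim\frac r{d_1}\cdot\frac{rv^2}{d_2}\cdot\frac{d_2}r\le qv^2.
\]
If $\Gamma'=I$, then $N_{jk}$ is $z_{jk}e_je_k^\top$ multiplied by two fixed matrices of bounded norm. The second expression in \eqref{eq:N} is then $\lesssim\max_j\sum_kz_{jk}^2+\max_k\sum_jz_{jk}^2\lesssim qv^2$. So we may take $\beta_s=\varsigma_s=u_{s-1}^\sharp+\sigma\sqrt{p/r}$.

\medskip\noindent\emph{Step 3: concentration.}
Apply Lemma~\ref{lem:bern} with $H_s=ph\phi_{s,t}N_{jk}$, recalling that each $(j,k)$ has probability $1/p$. Take $x$ to be a large numerical multiple of $\ell$, and take a union bound over the twelve sums and all the linear images. Since $phq\ell=\rho^2$, with probability at least $1-d_1^{-200}$,
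\[
\any{W_t}\lesssim\rho\Big(\sum_{s\le t}h_s\phi_{s,t}^2\varsigma_s^2\Big)^{1/2}+\rho^2\max_{s\le t}\phi_{s,t}\beta_s.
\]
By \eqref{eq:sums}, the terms $u_{s-1}^\bullet$ contribute $\lesssim\rho u_t^\bullet\le u_t^\bullet/A$. Up to constants, the terms containing $\sigma$ contribute $\nu/\sqrt p$ in the sup-norm, $\nu/\sqrt r$ in the sharp norm, and $\nu\omega_t+\nu\sqrt{h\ell}\le2\nu\omega_t$ in the Frobenius norm. Each of these is $\lesssim u_t^\bullet/A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bern}}\label{app:bern}

\begin{proof}
We use \citet[Corollary~1.5]{Tropp11}: if $H$ is a fixed symmetric matrix and $Y$ is a random symmetric matrix, then $\EE\tr e^{H+Y}\le\tr\exp(H+\log\EE e^Y)$.

Replace $H_s$ by its dilation $\left(\begin{smallmatrix}0&H_s\\H_s^\top&0\end{smallmatrix}\right)$, so that the norm to be bounded becomes a largest eigenvalue. For $0<\lambda\le1/(2\beta)$, the exponential series gives
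\[
\log\EE_{s-1}e^{\lambda Y_s}\preceq\EE_{s-1}e^{\lambda Y_s}-I\preceq\lambda\EE_{s-1}Y_s+2\lambda^2\chi_s\EE_{s-1}H_s^2.
\]
By the quoted inequality and the monotonicity of $\tr\exp$,
\[
\tr\exp\sum_{s\le\tau}\big\{\lambda(Y_s-\EE_{s-1}Y_s)-2\lambda^2\chi_s\EE_{s-1}H_s^2\big\}
\]
is a supermartingale in $\tau$ that starts at $m_1+m_2$. By Markov's inequality, the largest eigenvalue of the centered sum exceeds $2\lambda\Sigma+x/\lambda$ with probability at most $(m_1+m_2)e^{-x}$. Take $\lambda=\min\{\sqrt{x/\Sigma},1/(2\beta)\}$.
\end{proof}

\end{document}
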